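# How rough can the objective be? Lower bounds for data-driven decisions in heterogeneous environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must an objective be insensitive to distribution shift for data-driven decisions to perform well? When past and future distributions are within distance $\epsilon$, Besbes, Ma and Mouchtaki bound the regret of Sample Average Approximation (SAA) through an *approximation parameter*, and ask whether a small parameter is necessary. We show that it is not. In an explicit problem where every action is uniquely optimal for some distribution, the parameter is infinite however the objective is centered, yet SAA has regret at most $6\epsilon$ under Wasserstein and Kolmogorov heterogeneity. The linear rate is the exact threshold for this phenomenon. For every regular regret rate between $\epsilon^2$ and $\epsilon$, we determine up to universal constants how much regularity it forces on the objective, both for SAA and for the best policy. In particular, when the parameter certifies a regret of $\epsilon^a$, the regret of SAA can be as small as $\epsilon^{2a}$ if $a>1/2$ and $\epsilon/\log^a(1/\epsilon)$ if $a<1/2$, and it cannot be of smaller order.

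## 1 Introduction

A decision fitted to historical data is often evaluated under a somewhat different distribution. The usual way to control the resulting loss is to show that the expected payoff of *every* action changes little with the distribution. Besbes, Ma and Mouchtaki (2022), henceforth BMM, develop this argument for integral probability metrics (IPMs). Their approximation parameter $\lambda(\delta)$ measures the complexity of approximating the objective within $\delta$ by test functions of the metric. For the Wasserstein and Kolmogorov distances they obtain

$$\mathfrak R^{\rm SAA}(\epsilon)\le 2\inf_{\delta\ge0}\{\lambda(\delta)\,\epsilon+2\delta\}.\tag{1}$$

For newsvendor, pricing and ski-rental, this bound gives the right dependence on $\epsilon$. SAA has linear regret when the parameter is finite and non-vanishing regret when it is infinite. BMM ask (Section 6) whether a low parameter is necessary for SAA to perform well. Their Proposition 3 gives a lower bound on an intermediate quantity, the uniform deviation, but not on regret. This paper answers the question and determines how far (1) can be improved.

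### 1.1 Framework description

**Framework (Section 2.1).** We use the model of BMM. Samples are drawn independently from unknown distributions, each within distance $\epsilon$ of the future one. A policy is judged by its worst-case regret as the sample size grows.

**Measure of complexity (Section 2.2).** Two changes inflate $\lambda$ without affecting regret: adding a rough function of the outcome to all payoffs, and adding rough actions that are never chosen. To exclude both, we measure only payoff *differences* between actions that are uniquely optimal for some distribution. We call the result the *reduced* approximation parameter.

### 1.2 Contributions

#### 1.2.1 SAA with an infinite approximation parameter (Section 3)

Theorem 1 gives a problem on $[0,1]^2$ whose reduced parameter is infinite and for which SAA has linear regret. Proposition 1 shows that no such problem has sublinear SAA regret.

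#### 1.2.2 Lower bounds for integral probability metrics (Section 4)

Theorem 2 is a converse to (1). For any bounded objective and bounded IPM, it turns a regret guarantee into a bound on the reduced parameter. One version applies to SAA and another to all policies. Theorem 3 shows that both are tight up to universal constants, at every scale and for every regular rate.

#### 1.2.3 Impact of the parameter on achievable performance (Section 5)

Table 1 summarizes the consequences. For fairly regular objectives, the exponent in (1) can at most be doubled. For rougher objectives, the best possible regret is within a logarithmic factor of linear, however large the parameter is.

| Reduced parameter at least of order | Bound (1) at best | Best possible for SAA | Best possible for any policy |
|---|---|---|---|
| $\delta^{1-1/a}$, $\frac12<a\le1$ | $\epsilon^a$ | $\epsilon^{2a}$ | $\epsilon^{2a}$ |
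| $\delta^{1-1/a}$, $0<a<\frac12$ | $\epsilon^a$ | $\epsilon/\log^a(1/\epsilon)$ | integral test |
| $\infty$ for some $\delta>0$ | constant | $\epsilon$ | integral test |

**Table 1: Smallest regret compatible with a given parameter.** The entries hold for both the Wasserstein and Kolmogorov distances. "Integral test" means that a regular rate $r$ is attainable if and only if $\int_0^1r(\epsilon)\epsilon^{-2}d\epsilon=\infty$.

### 1.3 Further related work

**Connection to stability in stochastic programming and decision theory.** Bound (1) builds on Rachev and Römisch (2002), Müller (1997) and Mohri and Muñoz Medina (2012). Kadane and Chuang (1978) show that bounded equicontinuous losses give stable Bayes decisions. Qualitative stability is studied further by Kadane and Srinivasan (1996), and Decore, Obłój and Yüksel (2026) compare it with distributional robustness. These last three works concern convergence at a reference distribution. We know of no earlier result that determines the regularity forced by a given worst-case regret rate.

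**Connection to minimax regret.** Fiechtner and Blanchet (2025) show that Wasserstein regret is of second order for smooth losses with a unique, nondegenerate optimizer. This is the familiar squaring effect behind the first row of Table 1. We show that squaring is extremal for $a>1/2$ and far from extremal for $a<1/2$. Yang and Yuan (2026) characterize local minimax regret in linear problems by second differences of the value function. We use second differences in the same way, through the standard two-point argument that also appears in BMM.

**Connection to smoothness of convex functions.** On a whole normed space, small second differences of a convex function give a regular gradient (see Nesterov 2004, Theorem 2.1.5, for the quadratic case). Our integral test resembles the inequalities of Marchaud (1927). Such converse theorems depend on the domain (Kryštof and Zajíček 2022). The usual proofs move a fixed distance in an arbitrary direction, which is impossible within the set of probability measures under the Wasserstein or Kolmogorov norm. Theorem 1 shows that this obstruction changes the answer.

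### 1.4 Preliminaries

**Notation.** We write $\langle f,\mu\rangle=\int f\,d\mu$, and $\delta_\xi$ for a point mass. An IPM has the form $d(\mu,\nu)=\sup_{f\in\mathcal F}|\langle f,\mu-\nu\rangle|$. We set $\|f\|_d=\sup_{\mu\ne\nu}|\langle f,\mu-\nu\rangle|/d(\mu,\nu)$.

On $[0,1]$, the Wasserstein distance $d_W$ and the Kolmogorov distance $d_K$ are the $L^1$ and $L^\infty$ distances between distribution functions, so $d_W\le d_K\le1$. The associated seminorms $\|\cdot\|_d$ are the Lipschitz constant and the total variation (Müller 1997). Asymptotic notation refers to arguments tending to $0$. Complete proofs are in the appendix.

## 2 Problem formulation

A *problem* consists of an action set $\mathcal X$, an outcome space $\Xi$, an IPM $d\le1$ on the set $\mathcal P$ of all distributions on $\Xi$, and a measurable objective $g:\mathcal X\times\Xi\to[0,1]$. Other bounded objectives and metrics are covered by rescaling. Let
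$$g_x=g(x,\cdot),\qquad \mathcal G(x,\mu)=\langle g_x,\mu\rangle,\qquad \mathrm{opt}(\mu)=\sup_x\mathcal G(x,\mu).$$

### 2.1 Data-driven policies and performance

A policy $\pi$ maps independent samples $\xi_i\sim\nu_i$, $i\le n$, to a possibly random action $X_n$. It may use $d$ and $\epsilon$. Its asymptotic worst-case regret is
$$\mathfrak R^\pi(\epsilon)=\limsup_{n\to\infty}\ \sup_{\mu\in\mathcal P}\ \sup_{\nu_1,\dots,\nu_n:\ d(\nu_i,\mu)\le\epsilon}\big\{\mathrm{opt}(\mu)-\mathbb E\,\mathcal G(X_n,\mu)\big\}.$$
We write $\mathfrak R^*=\inf_\pi\mathfrak R^\pi$. SAA maximizes $\mathcal G(\cdot,\hat\nu_n)$, where $\hat\nu_n$ is the empirical distribution. Statements about SAA presume that a maximizer exists, and hold for any fixed tie-breaking rule. Both $\mathfrak R^*$ and $\mathfrak R^{\rm SAA}$ are nondecreasing.

### 2.2 The reduced approximation parameter

For a function $f$, let $\lambda(f,\delta)=\inf\{\|h\|_d:\|f-h\|_\infty\le\delta\}$. Up to an arbitrarily small change in $\delta$, the quantity $\lambda(\delta)=\sup_x\lambda(g_x,\delta)$ is the parameter of BMM for the maximal generator of $d$. This is the generator that makes the parameter smallest.

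**Definition 1 (Essential action).** An action $x$ is *essential at $\nu$* if $\mathcal G(x_n,\nu)\to\mathrm{opt}(\nu)$ implies $g_{x_n}\to g_x$ pointwise. It is *essential* if this holds for some $\nu$.

This is a form of Tikhonov well-posedness. If $\mathcal X$ is compact metric and $g$ is continuous in $x$, every unique optimizer is essential. In pricing, where $g(x,\xi)=x\mathbf 1\{\xi\ge x\}$, each price $x>0$ is essential at $\delta_x$.

**Definition 2 (Reduced parameter and deviation).** With $x,x'$ ranging over essential actions, let
$$\Lambda(\delta)=\sup_{x,x'}\lambda(g_x-g_{x'},\delta),\qquad U(\eta)=\sup_{x,x'}\ \sup_{d(\alpha,\beta)\le\eta}|\langle g_x-g_{x'},\alpha-\beta\rangle|.$$

The right side of (1) is at least $U(\epsilon)$. This remains so after subtracting any function of $\xi$ from $g$ and deleting any inessential actions. The next lemma, an instance of $K$-functional duality (Bergh and Löfström 1976), shows that $\Lambda$ and $U$ carry the same information.

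**Lemma 1.** *For every problem, $U(\eta)\le\Lambda(\delta)\eta+2\delta$. For $d_W$ and $d_K$ on $[0,1]$, also $\Lambda(U(\eta)/2)\le U(\eta)/\eta$.*

For these two distances and $0<a\le1$, it follows that $U(\eta)=\Omega(\eta^a)$ if and only if $\Lambda(\delta)=\Omega(\delta^{1-1/a})$. Likewise, $U(0+)>0$ if and only if $\Lambda(\delta)=\infty$ for some $\delta>0$.

## 3 Linear regret with an infinite approximation parameter

Let $\mathcal X=\Xi=[0,1]$, and let $E\subset[0,1]$ be a closed set containing $1$. Define
$$g(x,\xi)=\xi\Big(x+e^{-\mathrm{dist}(\xi,E)/x}\Big)-\int_0^xe^{1-1/y^2}dy\quad(x>0),\qquad g(0,\xi)=\xi\,\mathbf 1_E(\xi).\tag{2}$$
This objective is continuous in $x$. It takes values in $[-1,2]$, and we leave it unnormalized.

**Theorem 1 (A small parameter is not necessary).** *Consider (2) under $d_W$ or $d_K$. Every action is essential, and $\mathfrak R^{\rm SAA}(\epsilon)\le6\epsilon$ for all $\epsilon$. If $E=\{1\}\cup\{1-1/k:k\ge1\}$, then $\Lambda(\delta)=\infty$ for all $\delta<1/2$.*

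With $E=[1/2,1]$, the payoff $g_0$ has the same kind of jump that makes SAA fail in Wasserstein pricing. The example does not rest on the single action $0$. Since $g_x\to g_0$ pointwise, restricting Definition 2 to positive actions leaves $U$ unchanged.

**Proof sketch.** For a distribution with mean $m$, every optimal action satisfies $1/x=\sqrt{1+\ln(1/m)}+O(1)$. If both means exceed $\epsilon$, they are within a factor of two. The two optimal payoffs may then be steep, but their difference is $3$-Lipschitz. Otherwise both means are $O(\epsilon)$, and the factor $\xi$ in (2) limits the loss to $O(\epsilon)$.

**Proposition 1 (The linear rate is the threshold).** *For every problem and all sufficiently small $\epsilon$,*
$$\mathfrak R^{\rm SAA}(\epsilon)\ge\tfrac14\,U(0+)\,\epsilon.$$

Thus, under $d_W$ or $d_K$, an SAA regret of $o(\epsilon)$ forces $\Lambda(\delta)<\infty$ for all $\delta>0$, whereas a regret of $O(\epsilon)$ does not.

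## 4 Lower bounds for integral probability metrics

### 4.1 Regularity forced by a regret guarantee

**Definition 3 (Regular rate).** A function $r(\epsilon)=\epsilon\rho(\epsilon)$ on $(0,1]$ is a *regular rate* if $\rho$ is nondecreasing, $\rho(\epsilon)/\epsilon$ is nonincreasing, and $\rho(1)=1$.

Given a regular rate, consider two sets of nonnegative sequences $B=(B_j)_{j\ge0}$:
$$\mathcal B^{\rm SAA}=\Big\{B:\sum_{i\ge j}B_i\le\rho(2^{-j})\ \ \forall j\Big\}\ \subset\ \mathcal B^*=\Big\{B:\sum_iB_i\le1,\ \ B_j\le\rho(2^{-j})\ \ \forall j\Big\}.$$
For $\bullet\in\{{\rm SAA},*\}$ and $\eta\in(0,1]$, define
$$\Psi^\bullet_r(\eta)=\sup_{B\in\mathcal B^\bullet}\ \sum_{j\ge0}\min\Big\{B_j,\sqrt{A_jB_j}\Big\},\qquad A_j=\eta\,\rho(2^{-j}\eta).$$
This function depends only on the rate.

**Theorem 2 (Converse to the approximation bound).** *Consider any problem and any $\eta\in(0,1]$. If $r$ is regular and $\mathfrak R^\bullet\le r$ on $(0,1]$, then*
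$$U(\eta)\le24\,\Psi_r^\bullet(\eta).$$
*Moreover, with no assumption on the regret,*
$$U(\eta)^2\le432\,\eta\int_0^\eta\frac{\mathfrak R^*(s)}{s^2}\,ds.\tag{3}$$

Regular rates lie between $\epsilon^2$ and $\epsilon$, which is the relevant range. Slower rates force no continuity, by Theorem 1. A regret of $o(\epsilon^2)$ forces $U\equiv0$, by (3) and the inequality $U(t\eta)\ge tU(\eta)$ for $t\le1$.

**Proof sketch.** Let $x$ be essential at $\nu$. Mix each of two nearby distributions $\alpha,\beta$ into $\nu$ with weight $2^{-j}$, and let $T_j$ be $2^j$ times the difference of the two optimal values. Then $T_0$ does not depend on $x$, while $T_\infty=\langle g_x,\alpha-\beta\rangle$.

Convexity bounds $|T_j-T_{j+1}|$ by the geometric mean of two curvatures of $\mathrm{opt}$. One is taken in the direction $\alpha-\beta$ and gives $A_j$. The other is taken toward $\nu$ and gives $B_j$. A guarantee for an arbitrary policy bounds each $B_j$. A guarantee for SAA also bounds their tail sums.

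### 4.2 Tightness at every rate

**Theorem 3 (Matching problems).** *Let $r$ be regular, $\bullet\in\{{\rm SAA},*\}$ and $\eta\in(0,1]$. There is an objective on $\Xi=[0,1]$ such that, under both $d_W$ and $d_K$,*
$$\mathfrak R^\bullet\le r\ \text{ on }(0,1]\qquad\text{and}\qquad U(\eta)\ge\Psi^\bullet_r(\eta)/600.$$

Hence $\Psi^\bullet_r(\eta)$ is, up to universal constants, the largest deviation compatible with regret $r$. The matching objectives are strictly concave and quadratic in the action. Coordinate $j$ of the action switches on a rough payoff as the mean outcome passes through values of order $2^{-j}$. A small shift affects few of these switches, but their roughness accumulates.

### 4.3 Why SAA fails for pricing

The difference between (2) and pricing lies in how much mass the data put where the payoff is rough.

**Proposition 2 (Roughness where the data have mass).** *Suppose $\mathfrak R^{\rm SAA}(0)=0$. Let $d(\alpha,\beta)\le\eta$, and let $x,x'$ be essential at distributions $\nu,\nu'\ge2^{-J}\beta$, for an integer $J\ge1$. Then*
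$$\langle g_x-g_{x'},\alpha-\beta\rangle^2\le260\sum_{j=1}^J2^j\,\mathfrak R^{\rm SAA}(2^{-j}\eta).$$

For Wasserstein pricing, take $\beta=\delta_{1/2}$ and $\alpha=\delta_{1/2-\eta}$. The prices $1/2$ and $1$ are essential at $\delta_{1/2}$ and $\frac14\delta_{1/2}+\frac34\delta_1$, so $J=2$ works. The left side equals $1/4$ for all small $\eta$. This recovers, with a worse constant, the failure of SAA shown by BMM.

If instead $\mathfrak R^{\rm SAA}(\epsilon)\le L\epsilon$, the right side is at most $260L\eta J$. A jump of constant size then requires $J=\Omega(1/\eta)$. Exponentially small probabilities are therefore unavoidable in examples such as (2).

## 5 Best achievable rates

For $a\in[0,1]$, let $\mathcal C_a$ be the class of problems with $\liminf_{\eta\to0}U(\eta)/\eta^a>0$. On this class, (1) certifies nothing better than order $\epsilon^a$.

**Theorem 4 (How far the bound can be improved).**

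1. *Let $1/2<a\le1$. No problem in $\mathcal C_a$ has $\mathfrak R^*=o(\epsilon^{2a})$, and some problem in $\mathcal C_a$ has $\mathfrak R^{\rm SAA}=O(\epsilon^{2a})$.*
2. *Let $0\le a\le1/2$. Some problem in $\mathcal C_a$ has $\mathfrak R^{\rm SAA}=O(\epsilon/\log^a(1/\epsilon))$. If $a<1/2$, none has $\mathfrak R^{\rm SAA}=o(\epsilon/\log^a(1/\epsilon))$. If $a=1/2$, the exponent of the logarithm cannot be increased.*
3. *Let $0\le a\le1/2$ and let $r$ be regular. Some problem in $\mathcal C_a$ has $\mathfrak R^*=O(r)$ if and only if $\int_0^1r(\epsilon)\epsilon^{-2}d\epsilon=\infty$.*

*The impossibility statements hold for every IPM $d\le1$. Each example is a single objective on $\Xi=[0,1]$ that works for both $d_W$ and $d_K$.*

For instance, a problem with an infinite parameter can have minimax regret $O(\epsilon/\log(1/\epsilon))$, although SAA then incurs $\Omega(\epsilon)$ by Proposition 1. The better policy resembles Laplace smoothing. It turns on every switch whose threshold is too small for the data to resolve.

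## 6 Open questions and concluding remarks

A finite reduced parameter is necessary for sublinear SAA regret and unnecessary for linear regret. Theorems 2 and 3 quantify this for all regular rates.

Two limitations suggest further work. First, our lower bounds mix distributions, so they do not cover non-convex families such as the product measures of mechanism design. Second, apart from the case covered by Proposition 1, the impossibility statements in Theorem 4 give large regret only along a sequence of radii. It would be useful to know when such bounds hold at every small radius.

# Appendix

## A Preliminary results

### A.1 Duality

**Proof of Lemma 1.** If $\|f-h\|_\infty\le\delta$ and $d(\alpha,\beta)\le\eta$, then $|\langle f,\alpha-\beta\rangle|\le\|h\|_d\eta+2\delta$. This is the argument of BMM's Theorem 2, and it gives the first claim.

For the second, fix essential $x,x'$ and put $f=g_x-g_{x'}$. Let $V$ be the space of finitely supported signed measures of total mass zero. Write $|v|_d$ for the norm induced by $d$ and $|v|_1$ for the total absolute mass. If $|v|_d\le\eta$ and $|v|_1\le2$, then $v$ is a difference of two distributions within distance $\eta$. Hence
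$$|\langle f,v\rangle|\le U(\eta)\max\{|v|_d/\eta,\ |v|_1/2\}\qquad(v\in V).$$
Embed $V$ diagonally in $V\times V$ and apply the Hahn–Banach theorem. This gives linear functionals with
$$\langle f,\cdot\rangle=L_1+L_2,\qquad |L_1v|\le U(\eta)|v|_d/\eta,\qquad |L_2v|\le U(\eta)|v|_1/2.$$

Let $h(\xi)=L_1(\delta_\xi-\delta_0)$. The oscillation of $f-h$ is at most $U(\eta)$, so after adding a constant to $h$ we have $\|f-h\|_\infty\le U(\eta)/2$. It remains to check that $\|h\|_d\le U(\eta)/\eta$. For $d_W$, test $L_1$ on $\delta_\xi-\delta_{\xi'}$. For $d_K$, test it on $\sum_i\pm(\delta_{z_{i+1}}-\delta_{z_i})$ with $z_1<z_2<\cdots$, which has Kolmogorov norm $1$. ∎

### A.2 From samples to distributions

**Lemma A-1.**

1. *For all $\mu_+,\mu_-$ with midpoint $\bar\mu$,*
$$\mathrm{opt}(\mu_+)+\mathrm{opt}(\mu_-)-2\,\mathrm{opt}(\bar\mu)\le2\,\mathfrak R^*\big(d(\mu_+,\mu_-)/2\big).$$
2. *If $\mathfrak R^{\rm SAA}(0)=0$ and $x$ is essential at $\nu$, then $\mathrm{opt}(\mu)-\mathcal G(x,\mu)\le\mathfrak R^{\rm SAA}(d(\mu,\nu))$ for all $\mu$.*
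3. *On $[0,1]$, if $d_W(\nu_i,\mu)\le\epsilon$ for all $i$, then $\mathbb E\,(d_W(\hat\nu_n,\mu)-\epsilon)^+\le1/(2\sqrt n)$.*

**Proof.** (1) Draw all samples from $\bar\mu$, which is at distance $d(\mu_+,\mu_-)/2$ from both $\mu_\pm$. The two regrets of any policy sum to $\mathrm{opt}(\mu_+)+\mathrm{opt}(\mu_-)-2\mathbb E\,\mathcal G(X_n,\bar\mu)$, and $\mathcal G(X_n,\bar\mu)\le\mathrm{opt}(\bar\mu)$.

(2) Draw all samples from $\nu$. Since $\mathfrak R^{\rm SAA}(0)=0$, we have $\mathcal G(X_n,\nu)\to\mathrm{opt}(\nu)$ in probability. By Definition 1 and dominated convergence, $\mathcal G(x_n,\mu)\to\mathcal G(x,\mu)$ along every maximizing sequence for $\nu$. Thus $\mathcal G(X_n,\mu)\to\mathcal G(x,\mu)$ in probability, and hence in mean.

(3) The average $\bar\nu$ of the $\nu_i$ is within $\epsilon$ of $\mu$. At each point, the empirical distribution function is unbiased for that of $\bar\nu$ and has variance at most $1/(4n)$. Integrate over $[0,1]$. ∎

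### A.3 A general lower bound scheme

Fix a base distribution $\nu$. For $\gamma\in\mathcal P$ and $y\ge1$, let $\gamma_y=\frac1y\gamma+(1-\frac1y)\nu$. Define the perspective transform
$$P_\gamma(y)=y\,\mathrm{opt}(\gamma_y)-(y-1)\,\mathrm{opt}(\nu)=\sup_{x'}\Big\{\mathcal G(x',\gamma)-(y-1)\big[\mathrm{opt}(\nu)-\mathcal G(x',\nu)\big]\Big\}.$$
The second expression shows that $P$ is jointly convex in $(\gamma,y)$ and takes values in $[0,1]$. It is nonincreasing and $1$-Lipschitz in $y$, and $P_\gamma(1)=\mathrm{opt}(\gamma)$.

**Lemma A-2.** *For all $\gamma$ and $y\ge1$:*

1. *$P_\gamma(y)-P_\gamma(2y)\le2y\,\mathfrak R^*(1/(2y))$.*
2. *If $x$ is essential at $\nu$, then $P_\gamma(\infty)=\mathcal G(x,\gamma)$.*
3. *If in addition $\mathfrak R^{\rm SAA}(0)=0$, then $P_\gamma(y)-P_\gamma(\infty)\le y\,\mathfrak R^{\rm SAA}(1/y)$.*

**Proof.** (1) The left side equals $y[\mathrm{opt}(\gamma_y)+\mathrm{opt}(\nu)-2\,\mathrm{opt}(\gamma_{2y})]$. Here $\gamma_{2y}$ is the midpoint of $\gamma_y$ and $\nu$, and $d(\gamma_y,\nu)\le1/y$. Apply Lemma A-1(1).

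(2) By dominated convergence $x$ is optimal for $\nu$, so $P_\gamma(y)\ge\mathcal G(x,\gamma)$. Let $x_y$ attain the supremum defining $P_\gamma(y)$ within $1/y$. Then $(y-1)[\mathrm{opt}(\nu)-\mathcal G(x_y,\nu)]\le2$, so $x_y$ is maximizing for $\nu$ as $y\to\infty$. Hence $P_\gamma(y)\le\mathcal G(x_y,\gamma)+1/y\to\mathcal G(x,\gamma)$.

(3) By (2), the left side equals $y[\mathrm{opt}(\gamma_y)-\mathcal G(x,\gamma_y)]$. Apply Lemma A-1(2). ∎

Now fix $\alpha,\beta$ with $d(\alpha,\beta)\le\eta$, and set
$$T_j=P_\alpha(2^j)-P_\beta(2^j),\qquad q_j=2^{j+2}\,\mathfrak R^*(2^{-j-1}\eta),$$
$$b_0=1,\qquad b_j=(P_\alpha+P_\beta)(2^{j-1})-(P_\alpha+P_\beta)(2^j)\quad(j\ge1).$$
Then $b_j\ge0$ and $\sum_jb_j\le3$. The value $T_0=\mathrm{opt}(\alpha)-\mathrm{opt}(\beta)$ does not depend on $\nu$. If $x$ is essential at $\nu$, then $T_\infty=\langle g_x,\alpha-\beta\rangle$. Therefore
$$U(\eta)\le2\sup|T_0-T_\infty|,\tag{A-1}$$
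where the supremum is over such $\alpha,\beta$ and over all $\nu$ at which some action is essential.

**Lemma A-3 (Key inequality).** *For every base $\nu$ and every $j\ge0$,*
$$|T_j-T_{j+1}|\le3\min\Big\{b_j,\sqrt{q_jb_j}\Big\}.$$

**Proof.** Fix an integer $k\ge1$. Let $y_i=2^j(1+i/k)$ for $0\le i\le k$, and let $\gamma=(\alpha+\beta)/2$. For $1\le i\le k-1$,
$$P_\alpha(y_i)+P_\beta(y_i)\overset{(a)}\le2P_\gamma(y_i)+q_j\overset{(b)}\le P_\alpha(y_{i+1})+P_\beta(y_{i-1})+q_j.$$
Here $(a)$ is Lemma A-1(1) for $\alpha_{y_i}$ and $\beta_{y_i}$, which are within $\eta/y_i$, and $(b)$ is joint convexity. Summing over $i$ and using $P_\beta(y_{k-1})\ge P_\beta(y_k)$ gives
$$P_\alpha(y_1)-P_\alpha(y_k)\le P_\beta(y_0)-P_\beta(y_k)+(k-1)q_j.$$
Consequently,
$$T_j-T_{j+1}\le P_\alpha(y_0)-P_\alpha(y_1)+(k-1)q_j\overset{(c)}\le\frac{2b_j}k+(k-1)q_j.$$
For $j\ge1$, step $(c)$ compares the slopes of the convex function $P_\alpha$ on $[2^{j-1},2^j]$ and $[y_0,y_1]$. For $j=0$, it follows from the Lipschitz bound.

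Exchanging $\alpha$ and $\beta$ gives the same bound for $T_{j+1}-T_j$. The choices $k=1$ and $k=\lceil\sqrt{b_j/q_j}\,\rceil$ prove the lemma. If $b_j=0$ the first choice suffices, and if $q_j=0$ we let $k\to\infty$. ∎

By Cauchy–Schwarz and $\sum_jb_j\le3$, for every $J\le\infty$,
$$|T_0-T_J|^2\le27\sum_{j<J}q_j=54\sum_{j=1}^J2^j\,\mathfrak R^*(2^{-j}\eta).\tag{A-2}$$

## B Proofs for Section 3

**Proof of Theorem 1.**

*Step 1: Essential actions and the parameter.* Given $x$, put $m=e^{1-1/x^2}$, with $m=0$ if $x=0$. Under $(1-m)\delta_0+m\delta_1$, the expected payoff of action $y$ is $m(y+1)-\int_0^ye^{1-1/t^2}dt$. This is strictly concave and maximized at $y=x$, so $x$ is essential.

For the stated set $E$, the function $g_0$ has lower limit $0$ and upper limit $1$ as $\xi\uparrow1$, while $g_1$ is continuous. Functions of bounded variation, including Lipschitz functions, have left limits. So none of them is within $\delta<1/2$ of $g_0-g_1$.

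*Step 2: Location of optimizers.* For $y>0$ we have $\partial_yg(y,\xi)=w_y(\xi)-e^{1-1/y^2}$, where
$$w_y(\xi)=\xi\Big(1+\tfrac1y\,\phi\big(\mathrm{dist}(\xi,E)/y\big)\Big),\qquad\phi(t)=te^{-t}.$$
Since $0\le\phi\le1$ and $|\phi'|\le1$ on $[0,\infty)$,
$$\xi\le w_y(\xi)\le\xi(1+1/y),\qquad\mathrm{Lip}(w_y)\le3/y^2.$$

Let $x$ be optimal for a distribution with mean $m>0$. The derivative of the expected payoff is positive near $0$, so $x>0$. With $u=1/x$, the first-order condition gives
$$m\le e^{1-u^2}\le m(1+u).$$
This also holds at $x=1$, where the left inequality is trivial and the derivative is nonnegative. Put $v(m)=\sqrt{1+\ln(1/m)}$. Then $0\le v(m)^2-u^2\le\ln(1+u)\le u$, and so
$$0\le v(m)-1/x\le1/2.\tag{B-1}$$

*Step 3: Regret.* Let $x,x'$ be optimal for $\mu,\nu$, whose means are $m,m'$. Put $t=d_W(\mu,\nu)\ge|m-m'|$. By optimality of $x'$,
$$\mathrm{opt}(\mu)-\mathcal G(x',\mu)\le\langle g_x-g_{x'},\mu-\nu\rangle.$$

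If $\min(m,m')\le t$, then $m+m'\le3t$. Up to an additive constant, $g_x-g_{x'}$ is at most $2\xi$ in absolute value. The regret is thus at most $6t$.

Otherwise $1/2\le m/m'\le2$, so $|v(m)-v(m')|\le1/2$. Then (B-1) gives $|1/x-1/x'|\le1$. Hence $\mathrm{Lip}(g_x-g_{x'})\le|\int_{x'}^x3y^{-2}dy|\le3$, and the regret is at most $3t$.

Take $\nu=\hat\nu_n$. By Lemma A-1(3), the expected regret is at most $6\epsilon+3/\sqrt n$. The Kolmogorov case follows from $d_W\le d_K$. ∎

**Proof of Proposition 1.** The claim is immediate if $\mathfrak R^{\rm SAA}(0+)>0$, so assume this limit is zero. Fix $J$. Lemma A-2(3) gives $|T_J-T_\infty|\le2^J\mathfrak R^{\rm SAA}(2^{-J})$. The right side of (A-2) tends to $0$ with $\eta$. So (A-1) yields
$$U(0+)\le2^{J+1}\,\mathfrak R^{\rm SAA}(2^{-J}).$$
Choose $J$ with $\epsilon/2<2^{-J}\le\epsilon$. ∎

## C Proofs for Section 4

### C.1 Lower bounds

**Proof of Theorem 2.** In both cases $\mathfrak R^*\le r$, so $q_j\le2A_j$. We check that $B=b/4$ belongs to $\mathcal B^\bullet$.

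The constraints on the total sum and at $j=0$ follow from $\sum_jb_j\le3$. For $j\ge1$, Lemma A-2(1) gives $b_j\le2\rho(2^{-j})$. In the SAA case, $\mathfrak R^{\rm SAA}(0)=0$, and Lemma A-2(3) gives
$$\sum_{i\ge j}b_i\le2\rho(2^{1-j})\le4\rho(2^{-j}).$$
Lemma A-3 now yields
$$|T_0-T_\infty|\le12\sum_j\min\{B_j,\sqrt{A_jB_j}\}\le12\,\Psi_r^\bullet(\eta),$$
and (A-1) proves the first claim.

For (3), combine (A-1) and (A-2) with the following consequence of monotonicity:
$$2^j\,\mathfrak R^*(2^{-j}\eta)\le2\eta\int_{2^{-j}\eta}^{2^{1-j}\eta}\mathfrak R^*(s)\,s^{-2}ds.\qquad∎$$

**Proof of Proposition 2.** Let $\Sigma$ be the sum in the statement, and put $y=2^J$. Apply Section A.3 with base $(y\nu-\beta)/(y-1)\in\mathcal P$, so that $\beta_y=\nu$. Then
$$T_J=\langle g_x,\alpha-\beta\rangle+\theta,\qquad\theta=y\,[\mathrm{opt}(\alpha_y)-\mathcal G(x,\alpha_y)].$$
Lemma A-1(2) gives $0\le\theta\le\Sigma$. The other two terms lie in $[-1,1]$, so $\theta\le2$. Hence $\theta\le\sqrt{2\Sigma}$.

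The same holds for $x'$, with the same $T_0$. By (A-2),
$$|\langle g_x-g_{x'},\alpha-\beta\rangle|\le(2\sqrt{54}+\sqrt2)\sqrt\Sigma\le\sqrt{260\,\Sigma}.\qquad∎$$

### C.2 The construction

For $N\in\{1,2,4,\dots\}$, let
$$\psi_N(\xi)=\mathrm{dist}(2N\xi,\mathbb Z)\,\mathbf 1\{\xi\ge1/2\}.$$
Then $0\le\psi_N(\xi)\le\min(\xi,1/2)$ and $\mathrm{Lip}(\psi_N)=2N$. Let $\beta^N$ be uniform on $\{i/(2N):N\le i<2N\}$, and let $\alpha^N$ be its shift by $+1/(4N)$. For every power of two $N'$,
$$d_K(\alpha^N,\beta^N)=1/N,\qquad\langle\psi_{N'},\alpha^N-\beta^N\rangle=\tfrac12\mathbf 1\{N'=N\}.\tag{C-1}$$
The case $N'=N$ is direct. If $N'>N$, then $\psi_{N'}$ vanishes on both supports. If $N'<N$, the law of $2N'\xi$ modulo $1$ is invariant under a shift by $1/2$ for both measures, so both means are $1/4$.

**Lemma C-1.** *Let $r$ be regular and $B\in\mathcal B^\bullet$. Let $\kappa_j\in[0,1]$ and powers of two $N_j$ satisfy*
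$$B_j\kappa_j^2\le\rho(2^{-j}/N_j)/N_j.\tag{C-2}$$
*Then there is an objective on $\Xi=[0,1]$ such that, under both $d_W$ and $d_K$, we have $\mathfrak R^\bullet\le r$ and*
$$U(1/N)\ge\frac1{280}\sum_{j:\,N_j=N}B_j\kappa_j\qquad\text{for every power of two }N.$$

**Proof.** Write $s_j=2^{-j}$ and $w_j(\xi)=\xi+\kappa_j\psi_{N_j}(\xi)\in[\xi,2\xi]$. Set $\rho=1$ on $[1,\infty)$. An action has one coordinate $x_j\in[0,1]$ for each $j$ with $B_j>0$. Define
$$g(x,\xi)=\sum_jB_j\Big[x_jw_j(\xi)-\frac{s_j}2\Big(x_j+\frac{x_j^2}2\Big)\Big]\in[-1,2].\tag{C-3}$$
We analyze $g$ and normalize it at the end. The action space is compact and metrizable in the product topology, and $g$ is continuous in $x$. The unique optimizer for $\mu$ has $x_j=\chi_j(\langle w_j,\mu\rangle)$, where $\chi_j(z)$ is the projection of $2z/s_j-1$ onto $[0,1]$.

*Step 1: Deviation.* The all-zero and all-one actions are essential at $\delta_0$ and $\delta_1$. Their payoffs differ by $\sum_jB_jw_j$ plus a constant. By (C-1), and since $\alpha^N$ has a larger mean than $\beta^N$,
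$$U(1/N)\ge\tfrac12\sum_{j:\,N_j=N}B_j\kappa_j.$$

*Step 2: Loss in one coordinate.* Let $d_W(\mu,\nu)\le t$. Let $M$ be the larger of the two means, and put $z_j=\langle w_j,\mu\rangle$ and $z_j'=\langle w_j,\nu\rangle$. Playing $\chi_j(z_j')$ under $\mu$ loses $B_jD_j$, where
$$D_j=\int_{z_j'}^{z_j}\big(\chi_j(z)-\chi_j(z_j')\big)dz\le\min\Big\{|z_j-z_j'|,\ \frac{(z_j-z_j')^2}{s_j}\Big\}.$$
If $D_j\ne0$, then $\max(z_j,z_j')>s_j/2$ and $\min(z_j,z_j')<s_j$. Since $\xi\le w_j\le2\xi$, this implies
$$s_j/4<M<s_j+t.\tag{C-4}$$

*Step 3: Coordinates with $s_j>t$.* Here (C-4) gives $M/2<s_j<4M$, so at most three such coordinates incur a loss. For each of them, with $u_j=s_j/N_j$,
$$|z_j-z_j'|\le t+\kappa_j\min(2N_jt,M)\le t+2\kappa_jN_j\min(t,u_j).$$
Regularity of $r$ implies $\rho(u)\min(t,u)^2/u\le r(t)$ for all $u>0$. Using $B_j\le\rho(s_j)$ and (C-2), we get
$$B_jD_j\le2\,\frac{\rho(s_j)}{s_j}\,t^2+8\,\frac{\rho(u_j)}{u_j}\min(t,u_j)^2\le10\,r(t).$$
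These coordinates lose at most $30\,r(t)$ in total.

*Step 4: Coordinates with $s_j\le t$.* Here (C-4) gives $M<2t$ whenever $D_j\ne0$, so $D_j\le4t$. If $B\in\mathcal B^{\rm SAA}$, the total loss is at most
$$4t\sum_{s_j\le t}B_j\le4\,r(t).$$
If we only know that $B\in\mathcal B^*$, play $x_j=1$ on these coordinates instead. The loss is then at most the cost term in (C-3), which totals
$$\tfrac34\sum_{s_j\le t}B_js_j\le\tfrac32\,r(t).$$

*Step 5: Conclusion.* Take $t=2\epsilon$ and $\nu=\hat\nu_n$. By Lemma A-1(3), $d_W(\hat\nu_n,\mu)\le t$ with probability tending to one, uniformly over the environments. The asymptotic regret is therefore at most $34\,r(2\epsilon)\le136\,r(\epsilon)$. The objective $(g+1)/140$ has all the stated properties. ∎

**Proof of Theorem 3.** Choose a power of two $N$ with $\eta/2<1/N\le\eta$. By regularity, $\rho(2^{-j}/N)/N\ge A_j/4$. So for any $B\in\mathcal B^\bullet$, condition (C-2) holds with $N_j=N$ and $\kappa_j=\frac12\min\{1,\sqrt{A_j/B_j}\}$. Lemma C-1 gives
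$$U(\eta)\ge\frac1{560}\sum_j\min\{B_j,\sqrt{A_jB_j}\}.$$
Choose $B$ close enough to optimal. ∎

## D Proofs for Section 5

**Proof of Theorem 4.**

*Step 1: Part 1.* If $\mathfrak R^*=o(\epsilon^{2a})$ with $2a>1$, then (3) gives $U=o(\eta^a)$.

For the example, let $g(x,\xi)=1-(x-h(\xi))^2$ on $[0,1]^2$. If $a=1$, take $h(\xi)=\xi$. Otherwise take the Weierstrass-type function $h=(1-2^{-a})\sum_{k\ge0}2^{-ak}\psi_{2^k}$.

The optimizer for $\nu$ loses $\langle h,\mu-\nu\rangle^2$ under $\mu$. This is $O(t^{2a})$ when $d_W(\mu,\nu)\le t$. The claim is clear for $a=1$, and for $a<1$ it follows from $\sum_k2^{-ak}\min(2^{k+1}t,1)=O(t^a)$. Lemma A-1(3) then gives $\mathfrak R^{\rm SAA}=O(\epsilon^{2a})$.

The actions $0$ and $\max h$ are essential, and their payoffs differ by a positive multiple of $h$ plus a constant. Testing on $\alpha^N-\beta^N$ shows that the problem is in $\mathcal C_a$.

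*Step 2: Part 2, examples.* Theorem 1 covers $a=0$. For $0<a\le1$, the function $\rho_a(\epsilon)=(1+\ln(1/\epsilon))^{-a}$ defines a regular rate. Let $I_k=\{j:2^k\le j+1<2^{k+1}\}$, which has $2^k$ elements. For $j\in I_k$, set
$$N_j=2^k,\qquad\kappa_j=1,\qquad B_j=c\,2^{-(1+a)k},\qquad c=(1-2^{-a})/3.$$
Since $1+j+k\le3\cdot2^k$,
$$\rho_a(2^{-j})\ge\rho_a(2^{-j}/N_j)\ge2^{-ak}/3\ge\sum_{i\ge j}B_i.$$
Thus $B\in\mathcal B^{\rm SAA}$ and (C-2) holds. Lemma C-1 gives a problem with $\mathfrak R^{\rm SAA}(\epsilon)\le\epsilon\rho_a(\epsilon)$ and $U(2^{-k})\ge c\,2^{-ak}/280$ for all $k$.

*Step 3: Part 2, impossibility.* Proposition 1 covers $a=0$. For a regular rate, put $p_k=\rho(2^{1-2^k})$. If $B\in\mathcal B^{\rm SAA}$, then $\sum_{j\in I_k}B_j\le p_k$. Also $A_j\le\eta\min(p_k,\rho(\eta))$ for $j\in I_k$. Cauchy–Schwarz on each block gives
$$\Psi_r^{\rm SAA}(\eta)\le\sum_k\min\Big\{p_k,\sqrt{2^k\eta\,p_k\min(p_k,\rho(\eta))}\Big\}\le\sum_kp_k\min\big\{1,\sqrt{2^k\eta}\big\}.\tag{D-1}$$
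For $\rho=\rho_a$ we have $p_k\le2\cdot2^{-ak}$.

Let $0<a<1/2$, and suppose that $\mathfrak R^{\rm SAA}(\epsilon)=o(\epsilon\rho_a(\epsilon))$. For each $\tau>0$ there is $K\ge1$ such that $\mathfrak R^{\rm SAA}(\epsilon)\le\epsilon(\tau\rho_a(\epsilon)+K\epsilon)$ on $(0,1]$. Dividing this bound by $\tau+K$ gives a regular rate. Apply Theorem 2 to $g/(\tau+K)$. The last bound in (D-1) is linear in $\rho$, so
$$U(\eta)\le C_a\,\tau\,\eta^a+C\,K\sqrt\eta,$$
where $C_a$ and $C$ do not depend on $\tau$ or $K$. Since $\tau$ is arbitrary, $U=o(\eta^a)$.

Now suppose that $\mathfrak R^{\rm SAA}(\epsilon)=O(\epsilon\rho_{a'}(\epsilon))$ for some $a'\in(1/2,1]$. Then $\sum_k2^{k/2}p_k<\infty$ and $\rho_{a'}(\eta)\to0$. After rescaling $g$, Theorem 2, the first bound in (D-1) and dominated convergence give $U=o(\sqrt\eta)$. So the problem is not in $\mathcal C_{1/2}$.

*Step 4: Part 3.* If the integral converges and $\mathfrak R^*=O(r)$, then (3) gives $U=o(\sqrt\eta)$. Suppose it diverges, so that $\sum_j\rho(s_j)=\infty$. Since $\mathcal C_0\subset\mathcal C_a$, it suffices to construct a problem in $\mathcal C_0$.

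For $k\ge1$, let $\varphi_k$ be a tent of height $1/2$ supported on $[1-2^{-k},1-2^{-k-1}]$. Put
$$w_k(\xi)=2^{-k}\xi+\varphi_k(\xi)\in[2^{-k}\xi,\,2\xi],\qquad L_k=\mathrm{Lip}(w_k)\ge1,\qquad c_k=\frac{2^{-k}}{(k+3)L_k^2}.$$
By divergence, for each $k$ we can choose finitely many indices $j\ge k$ and weights $0<B_{kj}\le c_k\rho(s_j)$ with $\sum_jB_{kj}=1$. For $x_{kj}\in[0,1]$, define
$$g(x,\xi)=\sum_{k,j}B_{kj}\Big[x_{kj}w_k(\xi)-\frac{s_j}2\Big(x_{kj}+\frac{x_{kj}^2}2\Big)\Big].$$
This objective is bounded and continuous in $x$, because $\sum_kw_k\le3/2$ and $\sum_{k,j}B_{kj}s_j\le2\sum_kc_k$.

Since $w_k(1)=2^{-k}\ge s_j$, the all-one action is essential at $\delta_1$. The all-zero action is essential at $\delta_0$. Their payoffs differ by $\xi+\sum_k\varphi_k(\xi)$ plus a constant, and this function oscillates by $1/2$ as $\xi\uparrow1$. Hence $\Lambda(\delta)=\infty$ for $\delta<1/4$, and Lemma 1 places the problem in $\mathcal C_0$.

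Let $d_W(\mu,\nu)\le t$, and let $M$ be the larger mean. Play $x_{kj}=1$ if $s_j\le t$, and $x_{kj}=\chi_j(\langle w_k,\nu\rangle)$ otherwise. Fix $k$ and argue as in Lemma C-1.

- The coordinates with $s_j\le t$ lose at most $\frac32c_k\,r(t)$ in total.
- A coordinate with $s_j>t$ incurs a loss only if $s_j/4<M<2^ks_j+t<2^{k+1}s_j$. This leaves at most $k+3$ indices $j$. Each loses at most $B_{kj}L_k^2t^2/s_j\le c_kL_k^2\,r(t)$.

Summing over $k$, the regret is at most $2\,r(t)$. Taking $t=2\epsilon$ and $\nu=\hat\nu_n$, Lemma A-1(3) gives $\mathfrak R^*\le8r$ under both distances. An affine rescaling of $g$ to $[0,1]$ completes the proof. ∎
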